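# Mutual Calibration: Calibrating Survival and Censoring Models Together under Bounded Hazards

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust calibration of a survival model relies on a censoring model, and the reverse is also true. Jain, Zhang and Bates proved asymptotic calibration when one of the two fitted models is already consistent, and asked how to calibrate both at once. We give such a method for conditionally independent censoring on a finite horizon, with hazards bounded by a known constant.

The method takes a finite library of model classes. Suppose that some class contains either the true survival function or the true censoring function. Then the doubly robust pseudo-outcomes of both mechanisms have average bias of at most the order of that class's *squared* critical radius, plus a logarithmic term divided by $n$. The other mechanism may depend on the covariates arbitrarily. For classes with a finite uniform entropy integral, this yields continuous-time Wald intervals that are asymptotically exact, uniformly over all such distributions whose event probability is bounded away from zero. If we know only that one of $K$ risk scores orders one of the mechanisms, a polynomial-time version calibrates both curves at rate $n^{-1/3}$, up to logarithms.

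## 1 Introduction

Survival models built on deep networks often rank patients well while giving unreliable probabilities. Without censoring, isotonic regression on a held-out sample repairs the probabilities. With censoring, the labels needed for this repair are partly missing.

Jain, Zhang and Bates [1] address this with doubly robust isotonic survival regression (DR-ISR). They combine fitted survival and censoring models into pseudo-outcomes, and project these onto curves that decrease in time and risk. The limit is calibrated if either fitted model is consistent. However, the censoring model is usually another deep network and needs calibration as much as the first. They suggest alternating between the two, and leave open how best to calibrate them simultaneously.

The same obstacle limits doubly robust inference. When one model is inconsistent, the usual bias bound is *linear* in the error of the other. For a nonparametric model that error exceeds $n^{-1/2}$, so standard confidence intervals are not justified. Known corrections for generic learners need a partial orthogonality condition or a comparable regularity assumption, and they do not treat continuous-time censoring [5–9].

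**Our contributions.** We introduce *mutual calibration*, which chooses the two models jointly so that each cancels the errors of the other. Assume conditionally independent censoring, a finite horizon and a known bound on both hazards. We prove the following.

1. For any finite library of classes, the average bias for both mechanisms is bounded by the squared critical radius plus the approximation error of the best class for *either* mechanism, up to a logarithmic term divided by $n$ (Theorem 1).
2. If the classes have a finite uniform entropy integral and one contains either truth, a batched version gives uniformly valid Wald intervals for nondegenerate survival probabilities (Theorem 2). No smoothness is needed for the other mechanism, and its estimates need not converge.
3. If any of $K$ scores orders either mechanism, a polynomial-time version estimates both marginal curves at rate $n^{-1/2}$ and calibrates both conditional curves at rate $n^{-1/3}$, up to logarithms in $n$ and $K$ (Theorem 3).

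We also show that plain alternation can cycle forever, and that positivity alone cannot replace the hazard bound.

## 2 Preliminaries

**Survival analysis.** An individual has covariates $X$, event time $T$ and censoring time $C$. Write $S_0(t\mid x)=P(T>t\mid X=x)$ and $G_0(t\mid x)=P(C>t\mid X=x)$. We work on $[0,1]$. The outcome $O$ records $Y=\min(T,C)$ and $\delta=\mathbf 1[T\le C]$ if $Y\le1$, and otherwise only that $Y>1$. The hazard bound is $L$, and $\lesssim$ hides factors depending only on $L$.

**Forecasts.** A *forecast* for one individual is a pair $\lambda=(\lambda_T,\lambda_C)$ of measurable hazards $[0,1]\to[0,L]$. Its curves are $\widehat S(t)=\exp(-\int_0^t\lambda_T)$ and $\widehat G(t)=\exp(-\int_0^t\lambda_C)$. We write $E_\lambda$ for expectation when $T$ and $C$ are independent with these hazards.

**Models.** A *candidate* is a measurable function $f(t\mid x)\in[e^{-L},1]$ that is continuous and non-increasing in $t$. A *model* $\mathcal M$ is a nonempty set of candidates. Given calibration covariates $X_1,\dots,X_n$ and a nonempty group $B\subseteq[n]$, define

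$$\|f\|_i=\sup_{t\le1}|f(t\mid X_i)|,\qquad d_B(f,f')^2=\frac1{|B|}\sum_{i\in B}\|f-f'\|_i^2,$$

$$\Delta_B(F,\mathcal M)=\inf_{f\in\mathcal M}\frac1{|B|}\sum_{i\in B}\|f-F\|_i .$$

Let $N(\varepsilon,\mathcal M,d_B)$ be the covering number, with centers in $\mathcal M$. The *critical radius* $\rho_B(\mathcal M)$ is the smallest $\rho\in\{1,\frac12,\frac14,\dots\}$ with $\rho^2\ge1/|B|$ and

$$\int_{\rho^2}^{\rho}\sqrt{\log N(\varepsilon,\mathcal M,d_B)}\,d\varepsilon\le\sqrt{|B|}\,\rho^2. \tag{1}$$

This is the usual entropy bound on the rate at which a class can be learned [28]. We assume that nets can be selected measurably in the covariates.

**Calibration.** The calibration error of a predictor $f$ at time $t$ is $E\,|P(T>t\mid f(t\mid X))-f(t\mid X)|$. Its Brier score is $E(\mathbf 1[T>t]-f(t\mid X))^2$. Both are computed on a new individual. A score $r$ *orders* $f$ if $r(x)\ge r(x')$ implies $f(t\mid x)\le f(t\mid x')$ for all $t$.

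## 3 Calibrating two mechanisms at once

Given a forecast, define the weighted censoring residual

$$U(du)=\frac{\mathbf 1[Y\in du,\delta=0]-\mathbf 1[Y\ge u]\lambda_C(u)\,du}{\widehat G(u)} .$$

For a candidate event curve $f$, with the covariate suppressed, put

$$\varphi_T(t;f)=\frac{\mathbf 1[Y>t]}{\widehat G(t)}+\int_0^t\frac{f(t)}{f(u)}\,U(du),\qquad \varphi_C(t;f)=\widehat G(t)-\int_0^t\frac{\widehat G(t)}{f(u)}\,U(du). \tag{2}$$

Then $\widetilde S(t)=\varphi_T(t;\widehat S)$ and $\widetilde G(t)=\varphi_C(t;\widehat S)$ are the standard doubly robust pseudo-outcomes [1, 2]. The *mirror image* of a construction exchanges the roles of event and censoring.

### 3.1 Alternating DR-ISR

The simplest approach replaces $\widehat S$ by the isotonic projection of $\widetilde S$ along the event score. It then does the same for $\widehat G$ along the censoring score, and repeats.

**Shortcomings.** A wrong censoring score can make each update overshoot, even with unlimited data.

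**Proposition 1.** *There is a distribution with conditionally independent censoring and hazards at most $3$, an event score that orders $S_0$, a censoring score, and an initialization with the following property. Population-level alternating DR-ISR has period two, and every survival iterate has calibration error $1/32$ at time $1$.*

### 3.2 Mutual calibration

We visit the calibration individuals one at a time and issue a forecast before reading each outcome. The construction uses double robustness twice. Consider

$$\varphi_T(t;\widehat S)-\varphi_T(t;f). \tag{3}$$

Under the *forecast*, the censoring curve is correct by definition, so (3) has mean zero for every $f$. Under the *true law*, if $f=S_0$, its mean is exactly the bias of $\widetilde S(t)$. The unknown bias is therefore the expected payoff of a bet that the forecast regards as fair. We choose forecasts against which no such bet can win much.

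**Bets.** A *bet* consists of payoffs $\xi_i(\lambda,o)$ and costs $v_i(\lambda)\ge0$, for $i\le n$, such that for all forecasts $\lambda,\lambda'$,

$$E_\lambda\xi_i(\lambda,O)=0,\qquad E_{\lambda'}e^{\pm\{\xi_i(\lambda,O)-E_{\lambda'}\xi_i(\lambda,O)\}}\le e^{v_i(\lambda)},\qquad|\xi_i|\le1+v_i. \tag{4}$$

Bets may depend on all the covariates. Given finitely many bets with weights $p_\xi>0$ summing to one, define the wealth

$$W_i=\sum_\xi\sum_\pm\frac{p_\xi}2\exp\Big\{\sum_{j\le i}(\pm\xi_j-v_j)\Big\},$$

evaluated at the issued forecasts and observed outcomes. Let $F_i(\lambda,o)$ be the value that $W_i/W_{i-1}$ would take if we issued $\lambda$ and observed $o$.

**Choosing the forecast.** For $F=F_i(\lambda,\cdot)$, define

$$V(u)=E_\lambda[F\mid Y>u],\qquad A_T(u)=F(u,1)-V(u),\qquad A_C(u)=F(u,0)-V(u). \tag{5}$$

The last two functions measure the bettor's gain from an event or a censoring at time $u$. We raise each hazard where its gain is positive and lower it where its gain is negative.

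> **Algorithm 1 (mutual calibration).** For $i=1,\dots,n$:
>
> 1. Set $\lambda^1=(0,0)$.
> 2. For $s=1,\dots,n^2$, compute (5) at $\lambda^s$ and update both hazards:
> $$\lambda^{s+1}_\star(u)=\operatorname{clip}_{[0,L]}\{\lambda^s_\star(u)+A_\star(u)/n\},\qquad\star\in\{T,C\}.$$
> 3. Issue $\lambda^s$ for a uniformly random $s\le n^2$. Call its curves $\widehat S_i,\widehat G_i$.
> 4. Read $O_i$, update the wealth, and record $\widetilde S_i,\widetilde G_i$.

The bets used for each theorem are listed in its proof.

**From forecasts to calibrated curves.** Fix a score $r$ and an integer $m$. At each $t$, compute the non-increasing least squares regression of $\widehat S_i(t)$ on $r(X_i)$. Extend it as a step function of the score, and round it up to a multiple of $1/m$. Call the result $\widehat S^{\,r}(t\mid x)$, and define $\widehat G^{\,r}$ likewise. Each operation preserves order, so these curves decrease in both time and score without a two-dimensional projection.

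## 4 Theoretical Guarantees

We use two assumptions.

- **A1.** The triples $(X_i,T_i,C_i)$ are i.i.d., and $T\perp C\mid X$.
- **A2.** Given any $x$, both $T$ and $C$ have hazards on $[0,1]$ bounded by the known constant $L$.

Models and scores may be built from independent training data. Write $E_i$ for expectation over $O_i$, given all covariates, the past and the $i$th forecast.

**Theorem 1 (Second-order bias).** *Assume A1–A2. Fix models $\mathcal M_1,\dots,\mathcal M_K$, a family $\mathcal B$ of groups determined by the covariates, a finite set $\mathcal T\subset[0,1]$, and $\alpha\in(0,1)$. Put $\ell=\log(2K|\mathcal B||\mathcal T|/\alpha)$. Run Algorithm 1 with the bets of Appendix A.2. With probability at least $1-\alpha$, for all $B\in\mathcal B$, $t\in\mathcal T$ and $k\le K$,*

$$\begin{aligned}&\Big|\frac1{|B|}\sum_{i\in B}\{E_i\widetilde S_i(t)-S_0(t\mid X_i)\}\Big|+\Big|\frac1{|B|}\sum_{i\in B}\{E_i\widetilde G_i(t)-G_0(t\mid X_i)\}\Big|\\&\qquad\lesssim\rho_B(\mathcal M_k)^2+\min\{\Delta_B(S_0,\mathcal M_k),\Delta_B(G_0,\mathcal M_k)\}+\frac\ell{|B|}.\end{aligned} \tag{6}$$

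*On the same event,*

$$\frac1{|B|}\sum_{i\in B}\|\widehat S_i-S_0\|_i^2\lesssim\rho_B(\mathcal M_k)^2+\Delta_B(S_0,\mathcal M_k)+\frac\ell{|B|}, \tag{7}$$

*and the mirror image of (7) holds.*

Thus a correctly modeled mechanism is learned at rate $\rho$, while both biases are of order at most $\rho^2$. The algorithm is not told which model is correct, or for which mechanism.

For example, consider Cox curves $\exp\{-A(t)w(x)\}$. Let $A$ be any non-decreasing $L$-Lipschitz baseline with $A(0)=0$, and let $w$ take values in $[0,1]$. Standard entropy bounds [28] give the following for $B=[n]$.

- If $w$ ranges over a class of pseudo-dimension $V$, as in a Deep Cox model, then $\rho^2\lesssim V\log n/n+n^{-2/3}$.
- If $w$ is an unknown monotone function of a given score, then $\rho^2\lesssim n^{-2/3}$.

For a fixed class, both are negligible next to $n^{-1/2}$. This permits inference.

**Theorem 2 (Doubly robust inference).** *Fix models $\mathcal M_1,\dots,\mathcal M_K$. Suppose $\log N(\varepsilon,\mathcal M_k,d_B)\le H(\varepsilon)$ for all $k$ and all finite sets of covariates, where $\int_0^1\sqrt H<\infty$. Fix $t\le1$ and $c_0>0$. Let $\mathcal P$ contain all laws satisfying A1–A2 and $P(T\le t)\ge c_0$ for which at least one of $S_0,G_0$ lies in $\bigcup_k\mathcal M_k$.*

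*There is a sequence $\kappa_n\to\infty$, depending only on $H$, with the following property. Split the sample into $\kappa_n$ equal batches, discarding any remainder. Run the procedure of Theorem 1 on each batch, with the whole batch as the only group, $\mathcal T=\{t\}$ and $\alpha=1/n$. Let $\widehat\theta$ and $\widehat\sigma^2$ be the sample mean and variance of all the $\widetilde S_i(t)$. Then*

$$\sup_{P\in\mathcal P}\ \sup_z\Big|P\Big(\frac{\sqrt n\,\{\widehat\theta-P(T>t)\}}{\widehat\sigma}\le z\Big)-\Phi(z)\Big|\longrightarrow0,$$

*where $\Phi$ is the standard normal distribution function. If both $S_0$ and $G_0$ lie in the library, then $\widehat\theta$ differs by $o_P(n^{-1/2})$ from the oracle estimator whose pseudo-outcomes use $S_0$ and $G_0$. The mirror statements hold for $P(C>t)$, from the same run.*

The oracle estimator attains the nonparametric efficiency bound [2, 4]. Robustness therefore has no first-order cost relative to that bound when both models are correct.

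We next assume only a ranking. Given scores $r_1,\dots,r_K$, let $\mathcal O$ be the set of candidates ordered by at least one of them. Put

$$\Delta=\inf_{f\in\mathcal O}\min\{E\|f-S_0\|_1,\ E\|f-G_0\|_1\},\qquad\Gamma=\log n\,\sqrt{\log(nK/\alpha)}.$$

Here $\|\cdot\|_1$ is the supremum over time at $X_1$, as defined in Section 2. In particular, $\Delta=0$ if some score orders $S_0$ or $G_0$.

**Theorem 3 (One correct ranking suffices).** *Assume A1–A2, $n\ge3$ and $\alpha\in(0,1/2)$. With the bets of Appendix A.4, Algorithm 1 can be implemented in a number of elementary operations polynomial in $n$ and $K$. Take $m=\lceil(n/\Gamma^2)^{1/3}\rceil$. With probability at least $1-2\alpha$, the following statements and their mirror images hold for all $t\le1$ and $r\in\{r_1,\dots,r_K\}$.*

*(a) $\big|n^{-1}\sum_i\widehat S_i(t)-P(T>t)\big|\lesssim\Gamma/\sqrt n+\Delta$.*

*(b) The calibration error of $\widehat S^{\,r}$ is $\lesssim(\Gamma^2/n)^{1/3}+\Delta$. So is its excess Brier score over the best non-increasing function of $r$.*

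*(c) If $r$ orders $S_0$, then $E|\widehat S^{\,r}(t\mid X)-S_0(t\mid X)|\lesssim(\Gamma^2/n)^{1/3}$.*

When $\Delta=0$, parts (a) and (c) match, up to logarithms, the optimal uncensored rates for a mean and for monotone regression. No initial probabilities are used. Some restriction beyond positivity is unavoidable.

**Proposition 2.** *Fix the score $r(x)=-x$ on $\mathbb N$. Consider all laws satisfying A1 for which $r$ orders both mechanisms and $S_0(1\mid x),G_0(1\mid x)\ge1/3$. For every $n$, every estimator of $P(T>1)$ has worst-case mean absolute error at least $1/8$.*

## 5 Related Work

**Doubly robust inference.** The idea of adjusting one nuisance to cancel the error of the other appears in van der Laan [5] and Benkeser et al. [6]. Díaz [7] applies it to discrete-time survival. The closest results are those of van der Laan, Luedtke and Carone [8] and Bonvini et al. [9]. They accept generic learners, but need partial orthogonality or comparable smoothness conditions. Theorem 2 needs no such conditions, is uniform over distributions, and holds in continuous time. In exchange, it requires a known library.

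In continuous time, the theory for flexible learners assumes that a cross-integrated error of the two nuisances is negligible [3, 4]. Results based on working regression models include [12, 13]. Robustness to several parametric models was introduced for missing data by Han and Wang [14].

**Balancing against a class.** Hirshberg and Wager [10] choose weights that balance a class of possible regression errors. A remainder consisting of approximation error plus squared stochastic error appears for the partially linear model in [11]. Our procedure protects both nuisances at once. It does not contradict the product lower bounds of [15, 16], which assume error bounds on the nuisances but no entropy bound.

**Isotonic methods and joint training.** Our last step adapts isotonic distributional regression [17], which Bladt et al. [18] extend to censored outcomes. Han et al. [19] train discrete-time event and censoring models as a game with inverse-weighted losses.

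**Defensive forecasting.** Forecasting so that a mixture of fair bets cannot grow is the method of defensive forecasting [20, 21]. Replacing a fixed point by a random no-regret iterate is also known [26]. Our inner loop uses projected gradient ascent [24] separately at each time, as in [25]. Kim et al. [23] use multicalibration [22] to protect against a class of propensity scores, and sequentially fitted one-step estimators appear in [27]. Our contribution is the system of bets between pseudo-outcomes and the guarantees it yields.

## 6 Discussion

Under A1–A2, two models can calibrate each other without either being accurate at the start. It is enough that one mechanism lies in a class of limited complexity, or is ordered by an available score.

**Limitations.** The procedure is randomized and needs $L$, and our constants grow exponentially with $L$. The nets behind Theorems 1 and 2 can be exponentially large. The polynomial in Theorem 3 has high degree, and we report no experiments. Theorem 2 covers Cox models with an unknown monotone link, but we do not prove a normal limit for the full ordered class. Proposition 1 concerns plain alternation and does not rule out damped variants.

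---

# Supplementary Material

## A Proofs

### A.1 Pseudo-outcomes and bets

**Lemma 1.** *Fix a forecast $\lambda$, and let $\lambda'$ have curves $S',G'$.*

*(a) If $G'=\widehat G$ or $f=S'$, then $E_{\lambda'}\varphi_T(t;f)=S'(t)$ and $E_{\lambda'}\varphi_C(t;f)=G'(t)$.*

*(b) For $\star\in\{T,C\}$, we have $|\varphi_\star(t;f)|\lesssim1$ and $|\varphi_\star(t;f)-\varphi_\star(t;f')|\lesssim\sup_u|f(u)-f'(u)|$.*

*(c) The mirror image of (2) gives the same $\widetilde S$ and $\widetilde G$.*

*Proof.* We have

$$E_{\lambda'}U(du)=\frac{S'(u)G'(u)}{\widehat G(u)}\{\lambda'_C(u)-\lambda_C(u)\}\,du=-S'(u)\,d(G'/\widehat G)(u). \tag{8}$$

If $G'=\widehat G$, this vanishes. If $f=S'$, then $E_{\lambda'}\int_0^tU(du)/f(u)=1-G'(t)/\widehat G(t)$. Substitution in (2) gives (a) in both cases.

Part (b) holds because $U$ has total variation at most $e^L(1+L)$ and candidates are at least $e^{-L}$.

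For (c), let $U^*$ be the mirror image of $U$. Integrating $d\{1/(\widehat S\widehat G)\}$ up to $\min(Y,t)$ gives

$$\int_0^t\frac{U(du)}{\widehat S(u)}+\int_0^t\frac{U^*(du)}{\widehat G(u)}=1-\frac{\mathbf 1[Y>t]}{\widehat S(t)\widehat G(t)}.$$

Hence $\widetilde S(t)=\widehat S(t)-\widehat S(t)\int_0^tU^*(du)/\widehat G(u)$, which is the mirror image of $\widetilde G(t)$. ∎

**Lemma 2.** *The iterates of Algorithm 1 satisfy, for every $\lambda'$,*

$$\frac1{n^2}\sum_{s=1}^{n^2}E_{\lambda'}F_i(\lambda^s,O)\le1+\frac{L^2+e^2}n.$$

*Proof.* The function $F=F_i(\lambda,\cdot)$ is a weighted average of terms $e^{\pm\xi_i-v_i}$. By (4), $0\le F\le e$ and $E_\lambda F\le1$. Thus $|A_\star|\le e$.

The function $V$ satisfies $dV/du=-\lambda_TA_T-\lambda_CA_C$ almost everywhere. Put $h(u)=P_{\lambda'}(Y>u)$. Then

$$E_{\lambda'}F=h(1)V(1)+\int_0^1h(u)\{\lambda'_T(u)F(u,1)+\lambda'_C(u)F(u,0)\}\,du.$$

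Expanding $h(1)V(1)$ by the product rule gives

$$E_{\lambda'}F-E_\lambda F=\sum_\star\int_0^1h(u)\{\lambda'_\star(u)-\lambda_\star(u)\}A_\star(u)\,du. \tag{9}$$

Clipping does not increase the distance to $\lambda'_\star(u)$. So at each $u$,

$$(\lambda_\star^{s+1}-\lambda'_\star)^2\le(\lambda_\star^s-\lambda'_\star)^2-\frac2n(\lambda'_\star-\lambda^s_\star)A^s_\star+\frac{e^2}{n^2}.$$

Summing yields $\sum_s(\lambda'_\star-\lambda^s_\star)A_\star^s\le n(L^2+e^2)/2$. Since $h\in[0,1]$ does not depend on $s$, averaging (9) proves the claim. ∎

**Lemma 3.** *There is a constant $c_L$ such that, with probability at least $1-\alpha$ given the covariates, every bet satisfies*

$$\Big|\sum_iE_i\xi_i\Big|\le2\sum_iv_i+2\log\frac1{p_\xi\alpha}+c_L.$$

*Proof.* By A1–A2, the true law of $O_i$ is that of some forecast $\lambda'$. Lemma 2 therefore gives $EW_n\le e^{L^2+e^2}$.

Define $W'_n$ like $W_n$, with $\xi_i-E_i\xi_i$ in place of $\xi_i$. By (4), $EW'_n\le1$. Markov's inequality shows that $W_n+W'_n\lesssim1/\alpha$ with probability at least $1-\alpha$. Each nonnegative term of these sums obeys the same bound. Taking logarithms bounds both $|\sum_i\xi_i|$ and $|\sum_i(\xi_i-E_i\xi_i)|$ by $\sum_iv_i+\log(1/(p_\xi\alpha))+c_L/2$. ∎

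We use two kinds of bets. Let $\zeta_i$ be a residual with $E_\lambda\zeta_i(\lambda,O)=0$, and let $\eta>0$ be a *stake*.

*Bounded residuals.* If $|\zeta_i|\le b_i(\lambda)$, Hoeffding's lemma shows that $\xi_i=\eta\zeta_i$ and $v_i=\eta^2b_i^2/2$ satisfy (4). For weight $p$, Lemma 3 gives

$$\Big|\sum_iE_i\zeta_i\Big|\le\eta\sum_ib_i^2+\frac{2\log(1/(p\alpha))+c_L}\eta. \tag{10}$$

*Residuals with small variance.* Suppose $|\zeta_i|\le b$ and $E_{\lambda'}\zeta_i^2\le a_i$ for all $\lambda,\lambda'$, with $b$ and $a_i$ deterministic. For $\eta\le1/(2b)$, take $v_i=\eta^2a_i$. Then (4) follows from $e^x\le1+x+x^2$ on $[-1,1]$. Put $\ell_*=1+\log(1/(p\alpha))$. The stake $\eta=\min\{1/(2b),(\ell_*/\sum_ia_i)^{1/2}\}$ gives

$$\Big|\sum_iE_i\zeta_i\Big|\lesssim\Big(\ell_*\sum_ia_i\Big)^{1/2}+b\ell_*. \tag{11}$$

Any unused weight is assigned to the zero bet.

### A.2 Proof of Theorem 1

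We list the bets and bound the effect of discretizing a model. We then show that the forecasts learn the modeled mechanism, and deduce the bias bound.

**Step 1: The bets.** Fix $B$ and $k$, and write $\rho=\rho_B(\mathcal M_k)$. If $\rho=1$, the claims follow from boundedness. Otherwise let $\varepsilon_j=2^{-j}\rho$ for $0\le j\le J$, where $\varepsilon_J=2\rho^2$. Let $\mathcal N_j$ be a minimal $\varepsilon_j$-net of $\mathcal M_k$, of size $N_j$. Covering numbers are monotone, so (1) gives

$$\sum_{j=0}^J\varepsilon_j\sqrt{\log N_j}\le2\sqrt{|B|}\,\rho^2,\qquad\text{and hence}\qquad\log N_0\le4|B|\rho^2. \tag{12}$$

For $g\in\mathcal N_0$ and a forecast with event curve $\widehat S$, let $\tau_i$ be the first maximizer of $|\widehat S(\cdot)-g(\cdot\mid X_i)|$. Put

$$w_i=\widehat S(\tau_i)-g(\tau_i\mid X_i).$$

Both quantities depend on the forecast but not on the outcome, and $|w_i|=\|\widehat S-g\|_i\le1$. Call each of the following maps a *query*:

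$$\psi_i(f)=w_i\varphi_T(\tau_i;f),\qquad\text{or}\qquad\psi_i(f)=\varphi_\star(t;f)\quad(t\in\mathcal T,\ \star\in\{T,C\}).$$

For every $g$, we bet on the following residuals, set to zero for $i\notin B$:

1. $w_i\{\widehat S(\tau_i)-\varphi_T(\tau_i;g)\}$.
2. $\varphi_\star(t;\widehat S)-\varphi_\star(t;g)$, for each $t\in\mathcal T$ and $\star$.
3. $\psi_i(f)-\psi_i(f')$, for each query, each $1\le j\le J$, and each $f\in\mathcal N_j$, $f'\in\mathcal N_{j-1}$ with $d_B(f,f')\le3\varepsilon_j$.

All have mean zero under the forecast, by Lemma 1(a). Assign types 1 and 2 to level $0$, and type 3 to level $j$. Level $j$ has at most $(2|\mathcal T|+1)N_j^3$ residuals. Give each the weight

$$p_j=\frac{2^{-j-1}}{2K|\mathcal B|(2|\mathcal T|+1)N_j^3}.$$

Do this for all $B$ and $k$, and include all mirror images. The total weight is at most one. Moreover,

$$\ell_j:=\log\frac1{p_j\alpha}\lesssim\ell+j+\log N_j.$$

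By Lemma 1(b), residuals of types 1 and 2 are bounded by $c_1|w_i|$, where $c_1$ depends only on $L$. Give them stake $1/(4c_1^2)$. Residuals of type 3 are $\lesssim\|f-f'\|_i$. Give them stake $\varepsilon_j^{-1}\sqrt{\ell_j/|B|}$. On the event of Lemma 3, inequality (10) gives

$$\Big|\sum_{i\in B}E_i\zeta_i\Big|\le\frac14\sum_{i\in B}w_i^2+c_2\ell_0\qquad\text{for types 1 and 2}, \tag{13}$$

$$\Big|\sum_{i\in B}E_i\zeta_i\Big|\lesssim\varepsilon_j\sqrt{|B|\ell_j}\qquad\text{for type 3}. \tag{14}$$

Here and below, $c_2$ and $c_3$ depend only on $L$. The rest of the proof is deterministic on this event.

**Step 2: Chaining.** Fix any $f^*\in\mathcal M_k$, and set

$$D=|B|\rho^2+\ell+\sum_{i\in B}\|f^*-S_0\|_i.$$

By (12), $\ell_0\lesssim D$. Let $f_j\in\mathcal N_j$ be nearest to $f^*$, and take $g=f_0$. Consecutive $f_j$ are at distance at most $3\varepsilon_j$. By (12), the sum of their bounds in (14) is at most a constant times

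$$|B|\rho^2+\rho\sqrt{|B|\ell}\lesssim D.$$

By Lemma 1(b) and Cauchy–Schwarz, passing from $f_J$ to $S_0$ costs at most a constant times $|B|\varepsilon_J+\sum_{i\in B}\|f^*-S_0\|_i\lesssim D$. Hence every query satisfies

$$\Big|\sum_{i\in B}E_i\{\psi_i(g)-\psi_i(S_0)\}\Big|\lesssim D. \tag{15}$$

**Step 3: Learning.** By Lemma 1(a), $E_i\varphi_T(\tau_i;S_0)=S_0(\tau_i\mid X_i)$. Combining (13) for type 1 with (15) gives

$$\sum_{i\in B}w_i\{\widehat S_i(\tau_i)-S_0(\tau_i\mid X_i)\}\le\frac14\sum_{i\in B}w_i^2+c_3D.$$

Each term on the left equals $w_i^2+w_i(g-S_0)(\tau_i\mid X_i)$, which is at least $\frac12w_i^2-\frac12\|g-S_0\|_i^2$. Also,

$$\sum_{i\in B}\|g-S_0\|_i^2\le2|B|\rho^2+2\sum_{i\in B}\|f^*-S_0\|_i^2\le2D.$$

It follows that $\sum_{i\in B}w_i^2\lesssim D$. The triangle inequality and an infimum over $f^*$ prove (7).

**Step 4: Bias.** By Lemma 1(a), the bias of either pseudo-outcome is

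$$E_i\{\varphi_\star(t;\widehat S_i)-\varphi_\star(t;g)\}+E_i\{\varphi_\star(t;g)-\varphi_\star(t;S_0)\}.$$

The sum over $B$ of the first term is $\lesssim D$ in absolute value, by (13) and Step 3. The same holds for the second term, by (15). This proves (6) with $\Delta_B(S_0,\mathcal M_k)$ in place of the minimum.

The mirror bets give the same conclusions with $\Delta_B(G_0,\mathcal M_k)$. By Lemma 1(c), they concern the same pseudo-outcomes. Taking the smaller bound completes the proof. ∎

### A.3 Proof of Theorem 2

All limits below are uniform over $\mathcal P$.

**Step 1: Negligible bias.** Let $a_q$ be the supremum of $\sqrt q\,\rho_B(\mathcal M_k)^2$ over $k$ and over covariate sets of size $q$. Given $\gamma>0$ and large $q$, choose a dyadic $\rho$ with $\gamma\le\sqrt q\,\rho^2<4\gamma$. Eventually $\rho^2\ge1/q$ and $\int_0^\rho\sqrt H\le\gamma$, so (1) holds. Thus $a_q\to0$.

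Choose $\kappa=\kappa_n\to\infty$ with $\kappa\le\log n$ and $\sqrt\kappa\,\sup_{q\ge\sqrt n}a_q\to0$. Fewer than $\kappa$ observations are discarded, so we may assume $n=\kappa q$.

Put $b_i=E_i\widetilde S_i(t)-S_0(t\mid X_i)$. With probability at least $1-\kappa/n$, Theorem 1 holds in every batch. Then

$$\frac1{\sqrt n}\Big|\sum_ib_i\Big|\lesssim\sqrt\kappa\,a_q+\frac{\kappa\log(2Kn)}{\sqrt n}\longrightarrow0. \tag{16}$$

Lemma 1 gives $|b_i|\lesssim\min\{\|\widehat S_i-S_0\|_i,\|\widehat G_i-G_0\|_i\}$. By (7) or its mirror image, $n^{-1}\sum_ib_i^2\to0$ in probability.

**Step 2: Nondegenerate variance.** Write $\theta=P(T>t)$ and

$$Z_i=\{\widetilde S_i(t)-E_i\widetilde S_i(t)\}+\{S_0(t\mid X_i)-\theta\},\qquad\sigma_n^2=\frac1n\sum_iEZ_i^2.$$

Then $\widetilde S_i(t)-\theta=Z_i+b_i$.

By (2), $\widetilde S(t)\le0$ when an event is observed by time $t$. When $Y>t$,

$$\widetilde S(t)=\frac1{\widehat G(t)}-\int_0^t\frac{\widehat S(t)}{\widehat S(u)}\,d(1/\widehat G)(u)\ge1.$$

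These two cases have conditional probabilities at least $e^{-L}\{1-S_0(t\mid X_i)\}$ and $e^{-2L}$. The conditional variance is at least their product. Hence $\sigma_n^2\ge e^{-3L}c_0$.

**Step 3: Normal limit.** The first parts of the $Z_i$ are bounded martingale differences given the covariates. The second parts are bounded, centered, i.i.d. functions of the covariates. Thus the $Z_i$ are centered and uncorrelated.

The batch sums of the $Z_i$, divided by $\sqrt q$, are i.i.d. with variance $\sigma_n^2$. Their fourth moments are bounded, by the Azuma–Hoeffding inequality. The Berry–Esseen theorem shows that $\sum_iZ_i/(\sqrt n\,\sigma_n)$ is within $O(\kappa^{-1/2})$ of the standard normal law in Kolmogorov distance.

The batch averages of $Z_i^2$ are bounded and i.i.d. By Chebyshev's inequality, $n^{-1}\sum_iZ_i^2-\sigma_n^2\to0$ in probability. Together with Step 1 and $\widehat\theta-\theta\to0$, this gives $\widehat\sigma^2-\sigma_n^2\to0$ in probability. The normal limit now follows from (16).

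**Step 4: Both models correct.** Let $R_i$ be $\widetilde S_i(t)$ minus the oracle pseudo-outcome. Lemma 1(b,c), applied to one curve at a time, gives

$$|R_i|\lesssim\|\widehat S_i-S_0\|_i+\|\widehat G_i-G_0\|_i.$$

By (7), its mirror image and boundedness, $n^{-1}\sum_iER_i^2\to0$. Hence $n^{-1/2}\sum_i(R_i-E_iR_i)\to0$ in mean square. Finally $E_iR_i=b_i$, and (16) applies. ∎

### A.4 Proof of Theorem 3

For ordered curves, a polynomial number of rectangles replaces the nets. Put $\ell=\log(nK/\alpha)$. Let $\mathcal T=\{0,1/N,\dots,1\}$, where $N$ is the power of two in $[n,2n)$. Let $\mathcal B$ contain all nonempty groups defined by restricting one score to an interval.

**Step 1: The bets.** For each $B\in\mathcal B$ and $k$, sort $B$ by $r_k$, breaking ties arbitrarily. For each $j\ge0$ with $4^j\le|B|$, divide $(0,1]$ into $2^j$ equal intervals. Divide $B$ into $2^j$ blocks according to which of these intervals contains the rank divided by $|B|$.

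A *level-$j$ cell* is a product $I\times B'$ of an interval and a block. These partitions are nested, and $|I||B'|\le2|B|4^{-j}$. For each $t\in\mathcal T$, bet on

$$\mathbf 1[i\in B]\Big\{\widehat S(t)-\frac{\mathbf 1[Y>t]}{\widehat G(t)}\Big\}\qquad\text{and}\qquad\mathbf 1[i\in B']\,\widehat G(t)\,U(I), \tag{17}$$

and on their mirror images. These residuals are bounded and have mean zero under the forecast. Also $E_{\lambda'}U(I)^2\lesssim|I|$. Use equal weights and the stakes from (11). There are $O(K^2n^4)$ bets, so $\ell_*\lesssim\ell$. Appendix B bounds the running time.

**Step 2: Monotone sets.** Work on the event of Lemma 3, and suppose $|B|\ge\ell$. Let $J$ be the largest integer with $4^J\le|B|/\ell$. For $s\in\mathcal T$, define a signed measure on $(0,1]\times B$ by

$$\nu_s(du,\{i\})=\widehat G_i(s)\,E_iU_i(du).$$

Its density is $\lesssim1$ in absolute value, by (8). By (11), its value on a cell of level $j\le J$ is $\lesssim2^{-j}\sqrt{|B|\ell}$ in absolute value.

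Say that a set *splits* a cell if it neither contains nor misses it. An upper set for the order by time and rank splits at most one cell on each increasing diagonal, because it contains every later cell on a diagonal that it meets. It therefore splits fewer than $2^{j+1}$ cells at level $j$. The same holds for a lower set.

Let $Q$ be the intersection of an upper set and a lower set. It splits fewer than $2^{j+2}$ cells at level $j$. Each maximal cell contained in $Q$ is the root or a child of a split cell, so there are at most $2^{j+3}$ of these at level $j$. After removing the maximal cells up to level $J$, the rest of $Q$ lies in the split cells of level $J$. Hence

$$|\nu_s(Q)|\lesssim(J+1)\sqrt{|B|\ell}+|B|2^{-J}\lesssim\Gamma\sqrt{|B|}. \tag{18}$$

**Step 3: Accuracy on each group.** Let $f$ be ordered by $r_k$, and let $t\in\mathcal T$. By Lemma 1(a),

$$\widehat S_i(t)-S_0(t\mid X_i)=E_i\Big\{\widehat S_i(t)-\frac{\mathbf 1[Y_i>t]}{\widehat G_i(t)}\Big\}-\int_0^t\frac{S_0(t\mid X_i)}{S_0(u\mid X_i)}\,\nu_0(du,\{i\}),$$

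$$\widehat G_i(t)-G_0(t\mid X_i)=\int_0^t\frac{\nu_t(du,\{i\})}{S_0(u\mid X_i)}.$$

Replacing $S_0$ by $f$ inside the integrals costs $\lesssim\|f-S_0\|_i$. Now

$$\mathbf 1[u\le t]\frac{f(t\mid X_i)}{f(u\mid X_i)}=\int_0^1\!\!\int_0^{e^L}\mathbf 1[u\le t,\ f(t\mid X_i)>a]\ \mathbf 1[1/f(u\mid X_i)>b]\,db\,da.$$

The first indicator describes a lower set, and the second an upper set. The function $\mathbf 1[u\le t]/f(u\mid X_i)$ has the same form without the variable $a$. Apply (18), and apply (11) to the first residual in (17). This gives

$$\Big|\sum_{i\in B}\{\widehat S_i(t)-S_0(t\mid X_i)\}\Big|+\Big|\sum_{i\in B}\{\widehat G_i(t)-G_0(t\mid X_i)\}\Big|\lesssim\Gamma\sqrt{|B|}+\sum_{i\in B}e_i, \tag{19}$$

with $e_i=\|f-S_0\|_i$. The mirror argument gives (19) with $e_i=\|f-G_0\|_i$. For $|B|<\ell$, the bound is trivial. It extends to every $t\le1$ because the four curves on its left side are $L$-Lipschitz.

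Fix $f$ and a mechanism attaining $\Delta$ within $1/n$. By Hoeffding's inequality and a union bound over $\mathcal T$, with probability at least $1-\alpha/2$,

$$\frac1n\sum_ie_i\lesssim\Delta+\sqrt{\ell/n},\qquad\sup_t\Big|\frac1n\sum_iS_0(t\mid X_i)-P(T>t)\Big|\lesssim\sqrt{\ell/n},$$

and likewise for $G_0$. Taking $B=[n]$ in (19) proves (a).

**Step 4: The isotonic projection.** Fix $t$ and $r$. Let $\bar p$ be the unrounded fit and $p$ the rounded fit, as functions of the score. There are at most $m+1$ level sets of $p$, and each is an interval. Call a set of scores *initial* if it meets each level set in an initial segment, possibly empty or the whole set. Define *terminal* sets likewise.

The optimality conditions for non-increasing least squares state that

$$\sum_{i:\,r(X_i)\le z}\{\widehat S_i(t)-\bar p(r(X_i))\}\le0,$$

with equality at the end of every level set of $\bar p$. The residuals therefore sum to at most zero over an initial set, and to at least zero over a terminal set. Apply (19) to each segment and use Cauchy–Schwarz. For every initial set $A$,

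$$\frac1n\sum_{i:\,r(X_i)\in A}\{S_0(t\mid X_i)-p(r(X_i))\}\lesssim\frac1m+\Gamma\sqrt{\frac mn}+\Delta. \tag{20}$$

The same holds for terminal sets with the summands negated.

To pass to the population, let $\mathcal W$ contain the $[0,1]$-valued step functions with at most $2m+2$ pieces. Both $\mathbf 1_A$ and $p\mathbf 1_A$ belong to $\mathcal W$. On $n$ points, this class lies in the convex hull of at most $(2n+2)^{2m+2}$ binary vectors. Symmetrization, the finite-class maximal inequality and bounded differences give, with probability at least $1-\alpha/2$,

$$\sup_{w\in\mathcal W}\Big|\frac1n\sum_iw(r(X_i))S_0(t\mid X_i)-E\,w(r(X))S_0(t\mid X)\Big|\lesssim\sqrt{\frac{m\log n+\ell}n}.$$

A union bound makes this simultaneous over scores, grid times and both mechanisms. Lipschitz continuity extends it to all times. The case $t=0$ covers $w$ alone.

Abbreviate $p=p(r(X))$ and $S_0=S_0(t\mid X)$. By (20) and the choice of $m$, there is $\epsilon\lesssim(\Gamma^2/n)^{1/3}+\Delta$ such that

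$$E(S_0-p)\mathbf 1[r(X)\in A]\le\epsilon,\qquad E(p-S_0)\mathbf 1[r(X)\in A']\le\epsilon \tag{21}$$

for all initial $A$ and terminal $A'$. If $\Gamma^2>n$, this is trivial.

**Step 5: Conclusions.** A union of whole level sets is both initial and terminal. Splitting the level sets by the sign of their mean error shows that the calibration error is at most $2\epsilon$.

Let $g$ be a non-increasing $[0,1]$-valued function of the score. For $a\ge0$, the set $\{g-p>a\}$ is initial and $\{g-p<-a\}$ is terminal. Integrating (21) over $a\in[0,1]$ gives $E(S_0-p)(g-p)\le2\epsilon$. The excess Brier score of $p$ over $g$ is therefore

$$2E(S_0-p)(g-p)-E(g-p)^2\le4\epsilon.$$

This proves (b).

If $r$ orders $S_0$, then $\{S_0>p\}$ is initial and $\{S_0<p\}$ is terminal. Thus $E|S_0-p|\le2\epsilon$, which proves (c). The censoring statements follow by symmetry. ∎

### A.5 Proof of Proposition 1

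Let $P(X=1)=1/4$ and $P(X=2)=3/4$. Take the event score $r(x)=x$ and a constant censoring score.

Group 1 is not censored on $[0,1]$. Group 2 has censoring hazard $2\log3$ on $[0,1/2]$ and zero on $(1/2,1]$. With $z=\max(2t-1,0)$, set

$$S_0(t\mid1)=1-z/4,\qquad S_0(t\mid2)=1-z/2.$$

All hazards are at most $3$. Initialize $\widehat G=EG_0(\cdot\mid X)$, $\widehat S(t\mid1)=1-z/8$ and $\widehat S(t\mid2)=S_0(t\mid2)$.

On $[0,1/2]$ we have $\widehat S=S_0=1$. On $[1/2,1]$ the ratio $\omega=G_0/\widehat G$ is constant in time, with $\omega(1)=2$ and $\omega(2)=2/3$. Equations (2) and (8) give $E[\widetilde G\mid X]=G_0$, so the censoring update leaves $\widehat G$ unchanged. They also give

$$E[\widetilde S\mid X]=S_0+(1-\omega)(\widehat S-S_0).$$

The curve for group 2 stays correct. The curve for group 1 alternates between $1-3z/8$ and $1-z/8$. Both decrease in time and lie above the curve for group 2, so the projection does not change them.

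At $t=1$ the two groups receive distinct predictions, and the error in group 1 is $1/8$. The calibration error is $\frac14\cdot\frac18=\frac1{32}$. ∎

### A.6 Proof of Proposition 2

Let $X$ be uniform on $[M]$, and put $h=1/\{M(M+3)\}$. Draw independent $J_x$ uniformly from $[M]$, and set $c_x=(x-1)/M+(J_x+1)h$. Given these draws, consider two laws with $T\perp C\mid X$.

- Under the first, $T=c_X+h$ with probability $1/2$, and $C=c_X$ with probability $1/2$.
- Under the second, $T=c_X-h$ with probability $1/4$, and $C=c_X$ with probability $2/3$.

Otherwise $T=2$ and $C=3$, respectively. For $x>M$, use the same conditional laws as for $x=M$. The score $-x$ orders both mechanisms, and the positivity bounds hold. The values of $P(T>1)$ are $1/2$ and $3/4$.

Under either law, an individual is censored at $c_X$ with probability $1/2$, has an observed event before time $1$ with probability $1/4$, and otherwise has $Y=2$. After averaging over $J_x$, the two event times have laws at total variation distance at most $2/M$.

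The probability of a repeated covariate is at most $n^2/M$. Hence the two mixtures of $n$-sample laws are within $(n^2+2n)/M$ in total variation. Le Cam's two-point inequality bounds the worst-case error below by $\frac18\{1-(n^2+2n)/M\}$. Letting $M\to\infty$ finishes the proof. ∎

## B Algorithmic Implementation

For Theorem 3, keep both hazards constant on the $N$ intervals of the time grid. The stakes for (17) are $\lesssim1$, and all time intervals in (17) have grid endpoints. Hence $F(u,0)$ and $F(u,1)$ vary by $\lesssim1/n$ within a grid interval. So does $V$, since $|dV/du|\le2Le$.

Replace $F$ by its midpoint value on each interval. Compute the corresponding $V$ at grid points by backward recursion, and use its right-endpoint value on each interval. This gives piecewise constant approximations to $A_T$ and $A_C$, bounded by $e$ and with uniform error $\lesssim1/n$.

Use these approximations in Algorithm 1. The hazards then remain piecewise constant. The bound in Lemma 2 gains a term $\lesssim1/n$, which changes only the constant in Lemma 3.

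One inner iteration takes $O(n)$ operations per bet, counting elementary functions at unit cost. There are $n^3$ inner iterations in total and $O(K^2n^4)$ bets. The running time is therefore $O(K^2n^8)$.
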